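\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\vect}[1]{\mathbf{#1}}

\theoremstyle{plain} \newtheorem{theorem}{Theorem}
\theoremstyle{plain} \newtheorem{definition}{Definition}
\theoremstyle{remark} \newtheorem{ex}{Example}

\title{Exact Soft Decoding of Random Linear Codes on the Finely Quantized Gaussian Channel Is \#P-Hard on Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the exact soft decoder of a random linear code is a universal marginalization machine, even if it works only on typical channel outputs and is usually wrong. Fix a finite field, a rate strictly between zero and one, and a Gaussian channel with antipodal or orthogonal signals at any signal-to-noise ratio. Let the likelihood ratios be quantized to a sufficiently small inverse-polynomial step. Suppose that a decoder returns the exact a posteriori probabilities with inverse-polynomial probability over the code and the noise. We use it to marginalize any joint probability mass function with up to $c\sqrt n$ variables and soft parity check factors, where $n$ is the code length and $c>0$ is a constant. Consequently, exact soft decoding of random linear codes is \#P-hard on average under randomized reductions. The same holds for any efficiently constructible code of positive rate once $n^{\epsilon}$ random parity checks are added to it, for fixed $0<\epsilon<1/2$. The method is a factorization into parity check interactions whose values are roots of unity.
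\end{abstract}

\section{Introduction}

A soft decoder computes the marginals of one particular kind of joint probability mass function (PMF). Bayramo\u{g}lu and Y{\i}lmaz \cite{BY} observed that this kind is general enough. Every strictly positive joint PMF over a finite field is a product of soft parity check interactions (SPCIs), so the exact soft decoder of the dual Hamming code can marginalize it. They called this decoder a universal marginalization machine. It needs a special code of exponential length, and inputs prepared for the purpose.

We show that neither is needed for PMFs with short factorizations. A \emph{random} code of length $O(m^2)$ can marginalize every product of SPCIs having $m$ variables and factors in total. Its decoder needs to work only on the outputs of an ordinary noisy channel, and only on an inverse-polynomial fraction of those.

This bears on a basic question of coding theory: is optimal decoding hard for the codes and the received words that occur in the random coding argument? The classical hardness theorems \cite{BMT,BN,GV} construct both the code and the received word. The reduction of Brakerski \emph{et al.} \cite{BLVW} does reach random codes. It has a crossover probability tending to $1/2$, however, and it starts from a promise problem that is not believed to be NP-hard. Ascoli \emph{et al.} \cite{AFFMP} proved that all codes of length up to $c\sqrt n$ arise from a random binary code by puncturing and shortening. Their proof gives no efficient way of finding the coordinates, and the resulting decoder inputs are far from typical. For exact soft decoding we give an efficient reduction from worst-case counting in which the code and the noise are both random. To our knowledge no such reduction was known.

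The proof has two parts. The first lets the SPCIs take roots of unity as values, so that $O(m^2)$ random parity checks can imitate any other parity checks on $m$ variables. In the binary case the underlying linear algebra is close to that used by Cautr\`es \emph{et al.} \cite{CCMPST} for graph states. Weight enumerators at roots of unity were studied by Vyalyi \cite{Vy}, and squares of random codes by Cascudo \emph{et al.} \cite{CCMZ}. The second part obtains these unphysical values from typical channel outputs by working modulo primes. It follows Lipton \cite{Li}, Cai \emph{et al.} \cite{CPS}, and the treatment of the Sherrington--Kirkpatrick model by Gamarnik and K{\i}z{\i}lda\u{g} \cite{GK}. Since a decoder returns ratios, we adapt the list decoding arguments of \cite{Su,STV} to rational functions.

Two restrictions apply throughout. The decoder must be exact, although an additive accuracy of $2^{-Cn\log n}$ for a large constant $C$ suffices on the Gaussian channel. The quantization step of the channel output must be at most a fixed negative power of $n$. Hence we claim nothing about the binary symmetric channel, or about merely recovering the transmitted word.

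Section II fixes the notation. Section III gives the factorization over roots of unity, and Section IV deals with typical channel outputs. Section V assembles the marginalization machine and derives the hardness results.

\section{Soft Decoders and Their Inputs}

Let $\F=\GF(q)$, where $q=p^e$ is fixed and $p$ is prime. Let $\Tr$ be the trace from $\F$ to $\GF(p)$. The PMFs to be marginalized are
\begin{equation}
P(\vect{x})=\frac1Z\prod_{i=1}^{s}\phi_i(\vect{a}_i\vect{x}^T),\qquad \vect{x}\in\F^N. \label{target}
\end{equation}
Here $\vect{a}_i\in\F^N$, each $\phi_i$ is a table of $q$ nonnegative integers, and $Z>0$ is the normalization constant. Up to scaling, the factors are the SPCIs of \cite{BY}. We call (\ref{target}) a \emph{target} of size $N+s$. Its marginals are $Z_{\nu,b}/Z$, where $Z_{\nu,b}$ is the sum of the product in (\ref{target}) over all $\vect{x}$ with $x_\nu=b$.

Let $\mathcal{C}\subseteq\F^n$ be a linear code. An input $f$ of its soft decoder consists of a table $f_j$ on $\F$ for each coordinate $j$. Define
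\begin{equation}
W(f)=\sum_{\vect{c}\in\mathcal{C}}\prod_{j=1}^n f_j(c_j),\qquad
\rho_{j,b}(f)=\frac{1}{W(f)}\frac{\partial W}{\partial f_j(b)}.
\end{equation}
The polynomial $W$ has $nq$ variables and degree $n$, and it is nonzero over every field. We write $\rho$ for the vector of the $nq$ rational functions $\rho_{j,b}$. For positive inputs the a posteriori probabilities are
\begin{equation}
\pi_j(b)=f_j(b)\rho_{j,b}(f). \label{app}
\end{equation}
They do not change when a table is multiplied by a nonzero scalar.

A decoder is a possibly randomized algorithm which receives a description of $\mathcal{C}$ and positive integer tables. It is \emph{correct} in a given run if it outputs all the $\pi_j(b)$ as exact fractions. Otherwise its output may be arbitrary.

\subsection{Typical Inputs}

Consider a memoryless channel with input alphabet $\F$. Its output $y$ is summarized by the likelihood ratios $\lambda(b)$ of the inputs $b\neq0$ against the input $0$. For a power of two $R$, called the \emph{resolution}, the quantized output is the table
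\begin{equation}
f(0)=R,\qquad f(b)=\lceil R\lambda(b)\rceil\quad(b\ne0).
\end{equation}

\begin{definition}\textbf{Smooth Channel:} The channel is smooth if the following hold for every input symbol. The vector $\lambda$ has a continuously differentiable density on $\mathbb{R}^{q-1}$ with integrable partial derivatives. The quantized output can be sampled within total variation distance $\eta$ in time polynomial in $\log R$ and $\log(1/\eta)$.
\end{definition}

\begin{ex}
Binary antipodal signals and $q$-ary orthogonal signals in white Gaussian noise give smooth channels at every positive finite signal-to-noise ratio. In both cases $\lambda$ has a nondegenerate log-normal distribution.
\end{ex}

A \emph{typical input} is obtained by sending a uniformly chosen codeword through the channel and quantizing the $n$ outputs. A smooth channel is fixed from now on. In Sections III and IV and in Theorem \ref{main}, implied constants depend only on $q$ and the channel. We take $\eta$ exponentially small and omit it from the estimates.

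\section{Factorization over Roots of Unity}

Positive SPCIs with nonproportional coefficient vectors lie in orthogonal subspaces of the Hilbert space of PMFs \cite{BY}. A nonconstant one is therefore never a product of SPCIs in other directions. This independence disappears when roots of unity are allowed.

\begin{ex}
Let $\theta(0)=1$ and $\theta(1)=\sqrt{-1}$. For $\vect{x}\in\GF(2)^3$, the number of nonzero $\vect{a}$ with $\vect{a}\vect{x}^T=1$ is zero or four. Hence $\prod_{\vect{a}\neq0}\theta(\vect{a}\vect{x}^T)=1$, and each of the seven factors is the product of the inverses of the other six.
\end{ex}

\subsection{Quadratically Complete Codes}

The next definition describes the codes which have enough directions to exploit such identities. Shortening on a set $I$ means keeping the codewords which vanish on $I$ and then deleting these coordinates.

\begin{definition}\textbf{Quadratically Complete Code:} Suppose that shortening $\mathcal{C}$ or $\mathcal{C}^\perp$ on $I$ gives a code generated by an $m$-row matrix with columns $\vect{g}_j$, $j\notin I$. Put $L_j(\xi)=\Tr(\xi\vect{g}_j)$ for $\xi\in\F^m$. If the forms
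\[
(\xi,\xi')\mapsto L_j(\xi)L_j(\xi'),\qquad j\notin I,
\]
span all symmetric $\GF(p)$-bilinear forms on $\F^m$, then $\mathcal{C}$ is quadratically complete of \textbf{order} $m$. The set $I$, together with the choice between $\mathcal{C}$ and $\mathcal{C}^\perp$, is called a \textbf{witness}.
\end{definition}

A witness can be verified by Gaussian elimination. The spanning condition forces the matrix to have rank $m$, and it is preserved by a change of basis. Counting dimensions gives $m\le\sqrt{2n}$.

Regard $L_j$ as a vector in $\GF(p)^{em}$. A linear functional on symmetric matrices, evaluated at $L_j^TL_j$, is a quadratic form evaluated at $L_j$. So the condition says that \emph{no nonzero quadratic form vanishes at every $L_j$}. A small amount of randomness ensures this.

\begin{theorem}\label{random}
There is a constant $c>0$ with the following property. Let $m\le c\sqrt r$, and let $\mathcal{C}$ be obtained from an arbitrary linear code $\mathcal{C}_0\subseteq\F^n$ in one of two ways:
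\begin{enumerate}
\item $\dim\mathcal{C}_0\le n-r$, and $m$ independent uniform words are added to its generators;
\item $\dim\mathcal{C}_0\ge r$, and $m$ independent uniform parity checks are imposed on it.
\end{enumerate}
Then a witness of order $m$ can be found in polynomial time, except with probability at most $(4/5)^r$.
\end{theorem}

\begin{proof}
The second case is the first one applied to the dual code. In the first case let $I$ be an information set of $\mathcal{C}_0$. From each added word subtract the word of $\mathcal{C}_0$ which agrees with it on $I$. The resulting $m$ words generate the shortened code, and they are independent and uniform outside $I$. Since the trace pairing is nondegenerate, we obtain at least $r$ independent uniform vectors $L_j$.

A nonzero quadratic form vanishes at a uniform vector with probability at most $3/4$. For odd $p$ the Schwartz--Zippel bound gives $2/p$. For $p=2$ the form is a nonzero Boolean polynomial of degree at most two, and the minimum distance of the second order Reed--Muller code applies. There are at most $p^{e^2m^2}$ forms, so the failure probability is at most $p^{e^2m^2}(3/4)^r$. This is at most $(4/5)^r$ when $c$ is small enough.
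\end{proof}

\begin{ex}\label{shannon}
Let the $k\times n$ generator matrix be uniformly random, with $k/n$ tending to a rate in $(0,1)$. Take $m=\lfloor c\sqrt{n-k}\rfloor$ and let $\mathcal{C}_0$ be spanned by the first $k-m$ rows. Except with exponentially small probability, we find a witness of order $\Theta(\sqrt n)$.
\end{ex}

\begin{ex}
There are explicit examples too. Let $q=2$ and $m\ge3$, and let $\alpha$ be primitive in $\GF(2^m)$. Take the columns $1,\alpha,\ldots,\alpha^{n-1}$ with $n=m(m+1)/2$. This is the cyclic dual Hamming code cut down to its first $n$ symbols.

As a function on $\GF(2^m)$, a quadratic form is a linear combination of the $n$ monomials $z^d$ in which $0<d<2^m-1$ has binary weight one or two. The elements $\alpha^d$ are distinct, so a Vandermonde determinant shows that only the zero form vanishes on all columns. Hence this code is quadratically complete of order $m$. So is its dual, which is a cyclic redundancy check code.
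\end{ex}

\subsection{Embedding a Target}

Let $\ell$ be a prime with $\ell\equiv1\pmod{4p}$, and let $\K=\GF(\ell)$. This field contains an element $\omega$ of order $p$ and a square root of $-1$. We let the tables take values in $\K$.

\begin{theorem}\label{embed}
Given a witness of order $m$ and a target of size at most $m$, one can compute $f\in\K^{nq}$ and vectors $f^{\nu,b}\in\K^{nq}$ in time polynomial in $\ell$ and the input length, such that
\begin{equation}
W(f)=\kappa Z,\qquad W(f^{\nu,b})=\kappa Z_{\nu,b}\quad\text{in }\K
\end{equation}
for a common $\kappa\ne0$. Each $f^{\nu,b}$ differs from $f$ in at most one table.
\end{theorem}

\begin{proof}
Assume first that the witness refers to $\mathcal{C}$. Add factors identically equal to one so that $N+s=m$. Choose a systematic generator matrix for the shortened code. Its information symbols are then code symbols, and we name them $\xi=(\vect{x},\vect{y})\in\F^N\times\F^s$.

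Put $\chi(b)=\omega^{\Tr(b)}$ and $\hat\phi(y)=\sum_b\phi(b)\chi(-yb)$. Let $Q(\xi)=\Tr(\sum_iy_i\vect{a}_i\vect{x}^T)$. Fourier inversion gives
\begin{equation}
\sum_{\vect{y}}\omega^{Q(\vect{x},\vect{y})}\prod_{i=1}^s\hat\phi_i(y_i)
=q^s\prod_{i=1}^s\phi_i(\vect{a}_i\vect{x}^T). \label{fourier}
\end{equation}
It remains to write $\omega^Q$ as a product of functions of single code symbols.

There is a function $\theta:\GF(p)\to\K\setminus\{0\}$ satisfying
\begin{equation}
\theta(a+a')=\theta(a)\theta(a')\omega^{aa'}. \label{theta}
\end{equation}
For odd $p$ take $\theta(a)=\omega^{a^2/2}$. For $p=2$ take $\theta(0)=1$ and $\theta(1)=\sqrt{-1}$.

The form $B(\xi,\xi')=Q(\xi+\xi')-Q(\xi)-Q(\xi')$ is symmetric and $\GF(p)$-bilinear. By solving a linear system we find $d_j\in\{0,\ldots,p-1\}$ with
\[
B(\xi,\xi')=\sum_{j\notin I}d_jL_j(\xi)L_j(\xi').
\]
Let $\psi(\xi)=\prod_{j\notin I}\theta(L_j(\xi))^{d_j}$. By (\ref{theta}),
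\[
\psi(\xi+\xi')=\psi(\xi)\psi(\xi')\omega^{B(\xi,\xi')}.
\]
The function $\omega^Q$ satisfies the same identity. So $h=\omega^Q/\psi$ satisfies $h(\xi+\xi')=h(\xi)h(\xi')$. It follows that $h(\xi)=\prod_{i=1}^m h_i(\xi_i)$, where $h_i$ is the restriction of $h$ to the $i$th axis.

We now define the tables. For $j\in I$ let $f_j$ be the indicator of zero. For $j\notin I$ start with $f_j(b)=\theta(\Tr(b))^{d_j}$. Multiply the table of each information symbol $\xi_i$ by $h_i$, and the table of each $y_i$ also by $\hat\phi_i$. Then
\[
W(f)=\sum_{\vect{x},\vect{y}}\psi(\xi)h(\xi)\prod_i\hat\phi_i(y_i)=q^sZ
\]
by (\ref{fourier}). Multiplying the table of $x_\nu$ by the indicator of $b$ gives $f^{\nu,b}$, with $W(f^{\nu,b})=q^sZ_{\nu,b}$.

If the witness refers to $\mathcal{C}^\perp$, carry out the construction for that code and apply the inverse Fourier transform to every table. The result follows from the identity $W_{\mathcal{C}}(f)=|\mathcal{C}^\perp|^{-1}W_{\mathcal{C}^\perp}(\hat f)$, which holds in $\K$ because $\ell\neq p$.
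\end{proof}

The polynomial $W$ is linear in each table. If $\ell\nmid Z$ and $j$ is the coordinate of $x_\nu$, we therefore have
\begin{equation}
\frac{Z_{\nu,b}}{Z}=\sum_{b'\in\F}f^{\nu,b}_j(b')\,\rho_{j,b'}(f)\quad\text{in }\K. \label{readout}
\end{equation}
Marginalizing the target modulo $\ell$ is thus reduced to evaluating $\rho$ at one point of $\K^{nq}$.

\section{Evaluation from Typical Channel Outputs}

No channel produces roots of unity. However, the residues of finely quantized outputs are nearly uniform, so a decoder gives access to $\rho$ at random points of $\K^{nq}$. In this section the code is fixed, $0<\gamma\le1$, and
\begin{equation}
\Lambda=n^{12}/\gamma^2,\qquad R\ge\Lambda^2,\qquad \Lambda\le\ell\le2\Lambda. \label{params}
\end{equation}

\subsection{Random Points}

Call $v\in\K^{nq}$ \emph{regular} if $W(v)\ne0$ and no entry of $v$ is zero. By the Schwartz--Zippel bound, a uniform $v$ is regular except with probability at most $(n+nq)/\ell$.

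Say that an integer input $f$ \emph{lifts} $v$ if each $f_j$ is congruent modulo $\ell$ to a nonzero multiple of $v_j$. If $f$ lifts a regular $v$, then $\ell\nmid W(f)$. By (\ref{app}) and scale invariance, the a posteriori probabilities of $f$ then satisfy
\begin{equation}
\rho_{j,b}(v)=\pi_j(b)/v_j(b)\quad\text{in }\K. \label{lift}
\end{equation}

\begin{theorem}\label{query}
(a) Reduce a typical input modulo $\ell$ and multiply its tables by independent uniform nonzero scalars. Given the transmitted codeword, the result is within total variation distance $O(n/\Lambda)$ of uniform on $\K^{nq}$.

(b) Suppose that the decoder is correct on a typical input with probability $\gamma_{\mathcal{C}}$. There is a randomized procedure $\mathcal{O}$, with values in $\K^{nq}$, such that for uniform $v$
\[
\Pr\{W(v)\ne0,\ \mathcal{O}(v)=\rho(v)\}\ge\gamma_{\mathcal{C}}-O(n/\Lambda).
\]
It calls the decoder at most once and takes time polynomial in $\Lambda$ and $\log R$.
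\end{theorem}

\begin{proof}
(a) Fix a coordinate and its transmitted symbol. For $w\in\{0,\ldots,\ell-1\}^{q-1}$, translating $\lambda$ by $w/R$ changes its law by $O(\ell/R)$, since the derivatives of the density are integrable. This translation adds $w$ to $\lceil R\lambda\rceil$. For uniform $w$ the translated residues are exactly uniform. Hence the original residues are within $O(\ell/R)=O(1/\Lambda)$ of uniform.

The remaining entry $R$ is nonzero modulo $\ell$. After scaling, the table is within $O(1/\Lambda)$ of uniform on the tables with nonzero first entry, and so within $O(1/\Lambda)$ of uniform on $\K^q$. Summing over the independent coordinates proves (a).

(b) The procedure chooses a uniform codeword. For each $j$ it samples the channel, at most $\ell^q$ times, until the table is congruent to a nonzero multiple of $v_j$. It gives the resulting lift to the decoder and applies (\ref{lift}) to the answer. If a step cannot be completed it returns zero.

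Suppose first that $v$ is generated from the same codeword as in (a). Without the limit on trials, the procedure samples the conditional law of the typical input given $v$ and the codeword. The decoder then sees exactly a typical input. If $\mu$ is the law of the residues at one coordinate, the limit is reached there with probability
\[
\sum_w\mu(w)(1-\mu(w))^{\ell^q}\le\ell^{q-1}/\ell^q=1/\ell.
\]
By (a), replacing $v$ by an independent uniform point changes probabilities by $O(n/\Lambda)$. Excluding the points which are not regular costs $O(n/\Lambda)$ more.
\end{proof}

\subsection{Correcting the Wrong Answers}

The procedure $\mathcal{O}$ may be wrong most of the time. One known value of $\rho$ is enough to separate the right answers from the wrong ones.

\begin{theorem}\label{line}
Let $\gamma_{\mathcal{C}}\ge\gamma/20$ and let $n$ be large. There is a procedure which receives $u$, $\rho(u)$ and $v$, and returns $\rho(v)$ except with probability $O(\gamma n^{-9/2})$ when $u,v\in\K^{nq}$ are independent and uniform. The event $W(u)W(v)=0$ is counted as a failure. The running time and the number of decoder calls are polynomial in $\Lambda$ and $\log R$.
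\end{theorem}

\begin{proof}
Run $\mathcal{O}$ with fresh coins at $u+t(v-u)$ for every $t\in\K$. Treat each of the $nq$ components separately, and let $r_t$ be its reported value at $t$. A \emph{candidate} is a rational function $A/D\in\K(t)$ in lowest terms, with $\deg A,\deg D\le n$, which takes the value $r_t$ at more than $3\sqrt{n\ell}$ points $t$.

The candidates can be listed. Put $d=\lceil\sqrt{\ell/n}\rceil$. There is a nonzero polynomial $H(t,Y)$, of degree at most $\ell/d$ in $t$ and at most $d$ in $Y$, which vanishes at all pairs $(t,r_t)$. Indeed, it has more than $\ell$ coefficients. For a candidate, $D^dH(t,A/D)$ is a polynomial of degree at most
\[
\ell/d+nd\le3\sqrt{n\ell}
\]
with more zeros than that, so it vanishes identically. Hence there are at most $d$ candidates, and they are found by factoring $H$ \cite{Le}. If exactly one candidate takes the known value at $t=0$, the procedure returns its value at $t=1$.

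There are three ways to fail. First, $W(u)W(v)=0$ has probability at most $2n/\ell$. Otherwise the restriction of $\rho$ to the line is well defined, and its components have numerators and denominators of degree at most $n$.

Second, a component of this restriction may fail to be a candidate. The $\ell$ query points are uniform and pairwise independent. By Theorem \ref{query}, the expected number of fully correct answers is at least $\gamma\ell/40$. This exceeds $6\sqrt{n\ell}$ by (\ref{params}). Chebyshev's inequality bounds the probability of this failure by $160/(\gamma\ell)$.

Third, a false candidate may take the true value at $t=0$. To bound this, generate the experiment in another order. Choose a uniform affine map $\Gamma:\K\to\K^{nq}$, run $\mathcal{O}$ at every $\Gamma(t)$, and form the candidates. Only then choose distinct uniform $t_0,t_1$ and put $u=\Gamma(t_0)$, $v=\Gamma(t_1)$. Up to an affine change of the parameter, this is the same experiment. Now $t_0$ is independent of $\Gamma$ and of the candidates, and a false candidate meets the true function in at most $2n$ points. Over all components the probability is at most $nq\cdot2nd/\ell=O(n^{3/2}\Lambda^{-1/2})$.

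By (\ref{params}), each of the three bounds is $O(\gamma n^{-9/2})$.
\end{proof}

\section{Random Codes as Universal Marginalization Machines}

The known value required by Theorem \ref{line} can come from the decoder itself. We \emph{calibrate} the machine by drawing a code, generating one typical input $f^*$, and recording the answer of the decoder. A correct answer consists of rational numbers, so it serves all primes at once.

\begin{theorem}\label{main}
Fix $q$ and a smooth channel. Let $n$ be large, let $0<\gamma\le1$, and let the resolution satisfy $R\ge n^{24}/\gamma^4$. Draw a code of length $n$, with a proposed witness of order $m$, from any distribution. Suppose that, with probability at least $\gamma$, the witness is valid and the decoder is correct on a typical input.

There is a randomized algorithm for which, with probability at least $0.9\gamma$ over the calibration, the following holds. For \emph{every} target of size at most $m$ with table entries below $2^n$, the algorithm returns all marginals exactly with probability $1-O(1/n)$. It calls the decoder only for the calibrated code. Its running time and number of calls are polynomial in $n$, $1/\gamma$ and $\log R$.
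\end{theorem}

\begin{proof}
Let $\mathcal{P}$ be the set of primes in $[\Lambda,2\Lambda]$ congruent to one modulo $4p$. By the prime number theorem for arithmetic progressions, $|\mathcal{P}|=\Omega(\Lambda/\log\Lambda)$.

For $\ell\in\mathcal{P}$ and $v\in\K^{nq}$, define $\mathcal{E}(\ell,v)$ as follows. Form $u$ from $f^*$ by the random scaling of Theorem \ref{query}(a). Compute the presumed value of $\rho(u)$ from the recorded answer by (\ref{lift}). Then run the procedure of Theorem \ref{line}.

Let $\beta(\mathcal{C},f^*)$ be the probability that $\mathcal{E}$ would fail, for uniform $\ell$ and $v$, if the recorded answer were replaced by the correct one. For every code with $\gamma_{\mathcal{C}}\ge\gamma/20$, Theorems \ref{query}(a) and \ref{line} show that the mean of $\beta$ over $f^*$ is $O(\gamma n^{-9/2})$. By Markov's inequality, $\beta>n^{-4}$ has probability at most $\gamma/20$ for such a code.

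Call the calibration \emph{good} if the witness is valid, the recorded answer is correct, and $\beta\le n^{-4}$. The event that $\gamma_{\mathcal{C}}<\gamma/20$ and the recorded answer is correct has probability at most $\gamma/20$. So the calibration is good with probability at least $\gamma-2\gamma/20=0.9\gamma$.

Fix a good calibration and a target. Since $m\le\sqrt{2n}$, we have $Z\le(q2^n)^m\le2^{n^2}$. Choose $n^2$ distinct primes uniformly from $\mathcal{P}$. The probability that one of them divides $Z$ is at most $n^4/|\mathcal{P}|=O(1/n)$.

For each chosen prime compute the point $f$ of Theorem \ref{embed}. Choose a uniform direction $w\in\K^{nq}$, and run $\mathcal{E}$ at $f+tw$ for $t=1,\ldots,2n+1$. Each chosen prime is uniform in $\mathcal{P}$, and given the prime each of these points is uniform. Hence all the runs succeed, except with probability at most $n^2(2n+1)\beta=O(1/n)$.

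Suppose that they succeed and that no chosen prime divides $Z$. For each component, with values $r_t$, find a nonzero pair of polynomials $A,D$ of degree at most $n$ satisfying $A(t)=r_tD(t)$ at the $2n+1$ points. The true numerator and denominator along the line form one solution. For any two solutions, $AD'-A'D$ has degree at most $2n$ and has $2n+1$ zeros. So all solutions give the same rational function. Since $W(f)=\kappa Z\ne0$, reducing it to lowest terms and putting $t=0$ gives that component of $\rho(f)$.

Equation (\ref{readout}) now gives every $Z_{\nu,b}/Z$ modulo every chosen prime. The product of the primes is coprime to $Z$ and exceeds $2^{3n^2}$. The numerators and denominators are at most $2^{n^2}$. The Chinese remainder theorem and rational reconstruction \cite{GG} therefore recover the fractions.
\end{proof}

A machine of this power is unlikely to be fast. We use two published facts. First, the value of any \#P function has an interactive proof with exponentially small soundness error, whose honest prover runs in polynomial time with a \#P oracle \cite{LFKN}. Second, the randomized exponential time hypothesis implies that 3-SAT has no randomized algorithm subexponential in the number of variables plus clauses \cite{IPZ}.

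\begin{theorem}\label{hard}
Fix $q$, a smooth channel, and $0<\epsilon\le1/2$. Consider an ensemble of codes which can be sampled in polynomial time together with a witness of order $m=\Theta(n^\epsilon)$, valid except with probability $2^{-n^{\Omega(1)}}$. Let $\gamma\ge n^{-O(1)}$ be given, with a resolution satisfying $n^{25}/\gamma^4\le R\le n^{O(1)}$. Suppose that, for all large $n$, a decoder is correct with probability at least $\gamma$ over the code, the typical input and its own coins.
\begin{enumerate}
\item If it runs in polynomial time, then $\mathrm{P}^{\#\mathrm{P}}=\mathrm{BPP}$.
\item If $\gamma\ge2/3$ and it runs in time $2^{o(m)}$, then the randomized exponential time hypothesis is false.
\end{enumerate}
In particular, both statements hold with $m=\Theta(\sqrt n)$ for uniformly random generator matrices of any fixed rate in $(0,1)$.
\end{theorem}

\begin{proof}
Theorem \ref{main} applies with $0.99\gamma$ in place of $\gamma$. We first express counting as a target. Let a 3-CNF formula have $V$ variables, $M$ clauses and $S$ satisfying assignments. Add a variable $x_0$, and restrict all variables to $\{0,1\}$ by SPCIs of order one. For each clause, forbid the pattern in which $x_0=1$ and the clause is false. For each $\nu\ge1$, forbid the pattern $x_0=0$, $x_\nu=1$. Exactly $S+1$ assignments remain, and one of them has $x_0=0$.

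Let $\vect{z}$ be a forbidden pattern on a subvector $\vect{x}'$ of length $r\le4$. For every nonzero $\vect{a}\in\F^r$, include the SPCI which equals $1$ if $\vect{a}(\vect{x}'-\vect{z})^T=0$ and equals $2^{2V+4}$ otherwise. Their product is $1$ if $\vect{x}'=\vect{z}$. Otherwise exactly $q^r-q^{r-1}$ factors take the larger value.

Rescale so that the permitted assignments have weight one. The others then have total weight $\zeta\le2^{V+1}2^{-2V-4}$. Thus
\[
\frac{1}{P(x_0=0)}=\frac{S+1+\zeta}{1+\zeta'},\qquad0\le\zeta'\le\zeta,
\]
which is within $(S+1)\zeta\le1/4$ of $S+1$. So one marginal of a target of size $O(V+M)$ determines $S$. A length $n=\Theta((V+M)^{1/\epsilon})$ accommodates both its size and its table entries.

For the second statement, a calibration followed by a run finds $S$ with probability at least $0.59$ for large $n$. The total time is $2^{o(V+M)}$, and a majority vote over independent calibrations reduces the error.

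For the first statement, recall that counting the solutions of 3-CNF formulas is \#P-complete. With majority voting, a good calibration simulates a \#P oracle on all queries up to a size polynomially related to $n$. Choose $n$ large enough for all queries of the honest prover. Perform $\lceil n/\gamma\rceil$ independent calibrations, use each of them to run the prover, and output a value which the verifier accepts. With high probability some calibration is good, and then the correct value is accepted. By soundness, with high probability no wrong value is accepted from any calibration.

The last assertion follows from Example \ref{shannon}.
\end{proof}

\begin{ex}
Take any polynomial-time constructible code of positive rate and impose $m=\lfloor n^\epsilon\rfloor$ random parity checks, where $0<\epsilon<1/2$. Theorems \ref{random} and \ref{hard} apply. If the original code has a trellis of polynomial size, as a terminated convolutional code of fixed memory does, the algorithm of \cite{BCJR} decodes the new code in time $q^mn^{O(1)}$. Under the randomized exponential time hypothesis, this cannot be improved to $2^{o(m)}$ even on typical inputs.
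\end{ex}

The requirement of exact fractions can be relaxed slightly. On the Gaussian channel all likelihood ratios are at most $n$, except with probability $e^{-\Omega(\log^2n)}$. The a posteriori probabilities then have denominators at most $(qnR)^n$. For polynomial $R$, continued fractions recover them from approximations with error $2^{-Cn\log n}$, where $C$ is a large enough constant. Theorem \ref{hard} therefore holds for decoders of that accuracy as well.

\section{Conclusion and Future Directions}

Universality is a property of almost all linear codes. Their exact soft decoders marginalize every product of SPCIs of size up to a constant times $\sqrt n$. They keep this power when they work only on an inverse-polynomial fraction of the finely quantized outputs of a smooth channel. Exact soft decoding is consequently \#P-hard on average over the code and the noise.

Three questions remain open here. We could not prove the same for every asymptotically good code, because we could not show that minimum distance forces quadratic completeness of polynomial order. We do not know whether a fixed finite output alphabet suffices, since Theorem \ref{query} needs a growing resolution. Finally, at constant rate our conditional bound excludes time $2^{o(\sqrt n)}$, whereas trellis decoding takes time $2^{O(n)}$. Since a witness has order at most $\sqrt{2n}$, closing this gap needs a different embedding.

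\end{document}
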